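\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\bf Finite-time stabilization with H\"older Lyapunov functions: an exact criterion for linear It\^o systems and a linearization principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which linear It\^o control systems with constant coefficients can be made to satisfy the finite-time inequality $\LL V\le\mu(t)V^\kappa$ by continuous feedback. Here $\mu$ is a uniformly asymptotically stable function, and $V$ is $C^{1,2}$ away from the origin and H\"older at the origin. Any number of state- and control-dependent noises is allowed. Firstly, under a condition on a chain of subspaces, we construct a periodic feedback and a function $V$ for which $\mu$ is a negative constant. The construction also works locally for nonlinear systems whose linearization satisfies the condition, with no triangular structure. Secondly, when the condition fails, we construct instability functions valid for all controls. Consequently the condition is necessary and sufficient, and it is equivalent to almost sure null controllability with a finite moment of some positive order. Finally, examples show that time-varying feedback can be indispensable and that the condition is not a rank test in general.
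\end{abstract}

\noindent\emph{Keywords.} Stochastic nonlinear systems; finite-time stabilization; finite-time instability; control-dependent noise; null controllability.

\section{Introduction}

A finite-time stable stochastic system reaches its equilibrium exactly, after an almost surely finite time. The standard certificate is the inequality $\LL V\le-cV^\kappa$, $\kappa<1$, of \cite{Yin}, which was generalized in \cite{Yu}. Zhang and Yao \cite{ZY} proposed the weaker inequality
\begin{equation}\label{ZY}
\LL V\le\mu(t)V^\kappa ,
\end{equation}
where $\mu$ is a uniformly asymptotically stable function (UASF) and may change sign. They accompanied it with an instability test based on $\LL V=\mu(t)V$ and with a controller design.

The purpose of weakening such criteria is to stabilize more plants. This leads to the question studied here: for which plants does there exist a feedback that makes \eqref{ZY} hold?

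A deterministic linear plant is finite-time stabilizable exactly when it is controllable, and Coron \cite{Coron} obtained nonlinear results of this kind with periodic feedback. For It\^o systems, the finite-time designs of \cite{ZY,WZ,Zhao} use backstepping and need a triangular structure. For general linear It\^o systems there are theories of mean-square stabilizability \cite{WW} and of $L^p$ controllability with $p\ge1$ \cite{WYYY}, including a recent Kalman-type classification for square-integrable controls \cite{LW}. Almost sure steering under structural assumptions is treated in \cite{BT}. Mean-square conditions do not decide our question, since a finite-time stabilizable plant need not be mean-square stabilizable (Example 1).

In this paper we answer the question for all linear It\^o systems with constant coefficients, for functions $V$ that are $C^{1,2}$ off the origin and bounded by a power of $|x|$ near it. The answer is a \emph{chain condition} on subspaces. When it holds, \eqref{ZY} can be achieved with constant negative $\mu$. This remains true locally after adding higher-order terms, whatever the noise intensities. When it fails, there are functions $G$ of arbitrarily small positive degree with $\LL G\ge-KG$ for every control, and these rule out \eqref{ZY}. In particular, within this class a sign-changing gain stabilizes no additional linear plant. The power bound on $V$ is a real hypothesis of our necessity proof; we remove it when there is one noise.

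Several tools are borrowed. Enlarging a set of quickly controllable directions is the saturation idea of geometric control \cite{JK}. Concatenating ever faster feedbacks is the method of \cite{CN}, used for a stochastic heat equation in \cite{HLP}. We also use Krylov's shaking of coefficients \cite{Kr00}, Richberg's gluing \cite{Ri}, and the fundamental solutions of \cite{ASS}.

Section 2 gives definitions and states the main equivalence. Section 3 constructs the feedbacks, and Section 4 proves the instability theorem and necessity. Section 5 contains examples, and Section 6 concludes.

\medskip\noindent{\bfseries Notations:} $|\cdot|$ is the Euclidean or Frobenius norm, and $\E_s=\E[\,\cdot\,|\mathcal F_s]$. $C_0^{1,2}$ is the set of continuous nonnegative functions of $(t,x)$ that are $C^{1,2}$ for $x\ne0$. $\mathcal K$ is the set of continuous strictly increasing functions vanishing at $0$. ``Homogeneous'' means positively homogeneous, of degree one unless stated otherwise. $K$ is a positive constant that may change from line to line.

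We fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. We also fix a smooth even convex $\psi$ with $\psi(s)=|s|$ for $|s|\ge1/2$, and put
\[
{\min}^*(y_1,y_2)=\tfrac12\big(y_1+y_2-\psi(y_1-y_2)\big),\qquad
{\max}^*(y_1,y_2)=\tfrac12\big(y_1+y_2+\psi(y_1-y_2)\big).
\]
These are concave and convex, respectively, and their partial derivatives are nonnegative with sum one. They equal $\min$ and $\max$ when $|y_1-y_2|\ge1/2$. Moreover, $\min-\frac14\le\min^*\le\min$ and $\max^*\ge\max$.

\section{Preliminaries}

Consider the control system
\begin{equation}\label{NL}
dx=f(t,x,u)\,dt+\sum_{i=1}^dg_i(t,x,u)\,dW_i,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where $W$ is a standard Wiener process, and the linear system
\begin{equation}\label{L}
dx=(Ax+Bu)\,dt+\sum_{i=1}^d(C_ix+D_iu)\,dW_i .
\end{equation}
We call \eqref{L} the linearization of \eqref{NL} if the following holds.

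\smallskip\noindent\textbf{H}: $f$ and $g_i$ are continuous, and locally Lipschitz in $(x,u)$. For some $\nu\in(0,1]$, all $t$ and all small $(x,u)$,
\[
|f-Ax-Bu|+\sum_i|g_i-C_ix-D_iu|\le K(|x|+|u|)^{1+\nu}.
\]

Every time-invariant $C^2$ system with an equilibrium at $(0,0)$ satisfies \textbf{H}. A \emph{control} is a progressively measurable process with locally square-integrable paths, on any filtered space carrying $W$. A \emph{feedback} is a continuous map $u=k(t,x)$ with $k(t,0)=0$. As usual,
$\LL V=V_t+V_xf+\frac12\sum_ig_i^TV_{xx}g_i$. A locally integrable $\mu$ is a UASF if $\int_s^t\mu\le d_\mu-c_\mu(t-s)$ for all $t\ge s\ge0$, with $c_\mu>0$; see \cite{ZY}.

\begin{definition}[\cite{Yin}]
Let $\rho=\inf\{t\ge t_0:x(t)=0\}$. The origin is finite-time stable in probability if $\rho<\infty$ a.s.\ for every $x_0=x(t_0)$, and $\sup_{t\ge t_0}|x(t)|\to0$ in probability as $x_0\to0$.
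\end{definition}

As in \cite{ZY}, solutions are continued by zero after $\rho$. Theorem \ref{T3} gives a feedback for which this convention is unnecessary. The next lemma is the usual settling-time estimate.

\begin{lemma}\label{L1}
Let $V\in C_0^{1,2}$, $\underline\gamma\in\mathcal K$ and $\kappa\in[0,1)$. Suppose that $V\ge\underline\gamma(|x|)$ and \eqref{ZY} hold for $0<|x|\le r$, and that $\int_{t_0}^t\mu\le-c(t-t_0)$ for all $t\ge t_0$, with $c>0$. Let $0<|x_0|<r$, and let $\theta$ be the first time at which $|x|\in\{0,r\}$. Then
\[
\underline\gamma(r)^{1-\kappa}P\{\theta<\infty,\ |x(\theta)|=r\}+c(1-\kappa)\E(\theta-t_0)\le V(t_0,x_0)^{1-\kappa}.
\]
Every UASF admits such a pair $(t_0,c)$.
\end{lemma}

\begin{proof}
By concavity, $\LL V^{1-\kappa}\le(1-\kappa)\mu$. Apply Dynkin's formula on $\{1/j<|x|<r\}$ and let $j\to\infty$, using Fatou's lemma. For a UASF, take $c=c_\mu/2$ and let $t_0$ maximize $\int_0^t\mu+ct$, which tends to $-\infty$.
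\end{proof}

Let $S\subset\R^n$ be a subspace and $\pi$ the orthogonal projection onto $S^\perp$. For $w=(v,u)\in S\times\R^m$ put
\[
b(w)=\pi(Av+Bu),\qquad\sigma_i(w)=\pi(C_iv+D_iu).
\]
If $x=z+y$ solves \eqref{L}, with $z\in S$ and $y=\pi x$, then
\begin{equation}\label{Y}
dy=\big(\pi Ay+b(w)\big)dt+\sum_i\big(\pi C_iy+\sigma_i(w)\big)dW_i,\qquad w=(z,u).
\end{equation}
Thus the coordinates in $S$ act as additional inputs for $y$.

\begin{definition}\label{D2}
A nonzero subspace $E\subset S^\perp$ is \emph{removable over $S$} if one of the following holds.

\textbf{(D)} $E=\R\,b(w)$ for some $w$ with $\sigma_1(w)=\dots=\sigma_d(w)=0$.

\textbf{(N)} There is a positive $H\in C^2(E\setminus\{0\})$, homogeneous of some degree in $(0,1)$, such that for every $\zeta\in E\setminus\{0\}$ some $w$ satisfies
\[
\sigma_1(w),\dots,\sigma_d(w)\in E,\qquad\sum_i\sigma_i(w)^T\nabla^2H(\zeta)\,\sigma_i(w)<0 .
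\]
System \eqref{L} satisfies the \emph{chain condition} if there are subspaces $\{0\}=S_0\subset S_1\subset\dots\subset S_\ell=\R^n$ with $S_{j+1}=S_j\oplus E_j$ and $E_j$ removable over $S_j$.
\end{definition}

In case (D) a drift contracts $E$, and in case (N) the noise does. If $\sigma_1(w),\dots,\sigma_d(w)$ span a line, that line is removable, with $H=|\zeta|^{1/2}$. Our main result is the following.

\begin{theorem}\label{T1}
For system \eqref{L}, with any $n,m,d$, the following are equivalent.
\begin{itemize}
\item[(a)] The chain condition holds.
\item[(b)] There are a periodic feedback, $V\in C_0^{1,2}$ and $p,\kappa\in(0,1)$ such that, for all $t$ and $x\ne0$,
\begin{equation}\label{V}
|x|^p\le V\le K(|x|^{p/2}+|x|^p),\qquad\LL V\le-\tfrac1{12}V^\kappa .
\end{equation}
\item[(c)] There are a feedback, $V\in C_0^{1,2}$, a UASF $\mu$, $\kappa\in[0,1)$, $q>0$ and $\underline\gamma\in\mathcal K$ such that $\underline\gamma(|x|)\le V\le K|x|^q$ and \eqref{ZY} hold for $0<|x|\le1$.
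\item[(d)] For some $T,p>0$, every initial state has a control with $x(T)=0$ a.s.\ and $\E\sup_{[0,T]}|x|^p<\infty$.
\item[(e)] For some $p>0$ and every $T>0$ there is a $T$-periodic feedback with these properties. The closed loop has pathwise unique strong solutions and is finite-time stable in probability for every $t_0$. For $t_0=0$ and $N=1,2,\dots$,
\[
\E\sup_{t\ge0}|x(t)|^p\le K|x_0|^p,\qquad P\{\rho>NT\}\le2^{-N}|x_0|^p .
\]
\end{itemize}
\end{theorem}

\section{Finite-time stabilization theorems}

We first show that the coordinates in each $S_j$ can be moved quickly to a prescribed position, at a cost that is polynomial in the speed and accuracy. The polynomial bound is what later produces an exponent $\kappa<1$.

Fix $p\in(0,1)$ no larger than the degrees of the functions $H$ in the chain. Replacing each $H$ by a power $H^s$ with $0<s\le1$, we may assume that all have degree $p$. We often use $|x+y|^p\le|x|^p+|y|^p$.

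A \emph{pulse} of length $\tau$ and gain $L$ is a feedback $k$ on $[0,\tau]$ that is homogeneous and $L$-Lipschitz in $x$, and vanishes at $t=0$ and $t=\tau$. A \emph{$\delta$-trajectory} of $k$ is a continuous adapted solution of
\[
dx=(Ax+Bk(t,x)+\alpha_0)\,dt+\sum_i(C_ix+D_ik(t,x)+\alpha_i)\,dW_i ,
\]
where $\alpha_0,\dots,\alpha_d$ are progressively measurable and $|\alpha_i(t)|\le\delta|x(t)|$.

\begin{definition}
A subspace $S$ is \emph{resettable} if there is $c\ge1$ with the following property. For every $\eps\in(0,\frac12]$ and every homogeneous $\eps^{-1}$-Lipschitz map $F:S^\perp\to S$, there is a pulse of length $\tau\le\eps$ and gain $\eps^{-c}$ whose $\eps^c$-trajectories satisfy
\begin{align}
\E_0\big|x(\tau)-\pi x(0)-F(\pi x(0))\big|^p&\le\eps|x(0)|^p,\label{R1}\\
\E_s\sup_{[s,\tau]}|x|^p&\le\eps^{-c}|x(s)|^p.\label{R2}
\end{align}
In \eqref{R2} the trajectory may start at any time $s\in[0,\tau]$. We call this pulse a reset with target $F$ and accuracy $\eps$.
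\end{definition}

\begin{lemma}\label{L2}
If $S$ is resettable and $E$ is removable over $S$, with degree $p$ in case (N), then $S\oplus E$ is resettable.
\end{lemma}

\begin{proof}
Write $x=z+y$ and $y=y'+y''$, with $z\in S$, $y'\in E$ and $y''\in(S\oplus E)^\perp$. Let $\eps$ and a target $F=F_S+F_E$ with values in $S\oplus E$ be given. Put $L=2/\eps$ and $\Gamma(y)=y'-F_E(y'')$, so that $\Gamma$ is $L$-Lipschitz. We use parameters
\[
M\ge1,\quad N\ge M^2L^2\ \text{large},\quad\eta=N^{-10},\quad\eps_1=N^{-13},\quad J\in\mathbb N,\quad R=J\eta .
\]
The constants $K$ do not depend on these parameters or on $\eps,F$.

\emph{Step 1: an ideal recursion.} We define fixed homogeneous Lipschitz maps $w_j=(v_j,u_j):E\to S\times\R^m$, periodic in $j$ with some period $l$, a step length $h$, and maps $\Delta_j:E\to E$.

In case (D), normalize $|b(w)|=1$ and set $l=1$,
\[
w_j(\zeta)=-\langle\zeta,b(w)\rangle w,\qquad h=\eta/N,\qquad\Delta_j(\zeta)=Nh\,b(w_j(\zeta))=-\eta\zeta .
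\]
In case (N), cover the unit sphere of $E$ by $l$ open sets, on each of which a single $w$ works in Definition \ref{D2}. Multiply these vectors by a subordinate Lipschitz partition of unity, extend homogeneously, and rescale. This gives maps $w_j$ with $\sigma_i(w_j(\zeta))\in E$ and
\[
\tfrac12\sum_{j=0}^{l-1}\sum_i\sigma_i(w_j(\zeta))^T\nabla^2H(\zeta)\,\sigma_i(w_j(\zeta))\le-2H(\zeta).
\]
Set $h=\eta/N^2$ and $\Delta_j(\zeta)=N\sum_i\sigma_i(w_j(\zeta))\,\delta_jW_i$. Here $\delta_jW$ is the increment of $W$ over the $j$th drive, an interval of length $h$ defined in Step 2.

In both cases $\Delta_j(0)=0$ and
\begin{equation}\label{Del}
|\E(\Delta_j(\zeta)-\Delta_j(\tilde\zeta))|\le K\eta|\zeta-\tilde\zeta|,\qquad
\E|\Delta_j(\zeta)-\Delta_j(\tilde\zeta)|^2\le K\eta|\zeta-\tilde\zeta|^2 .
\end{equation}
Let $\zeta_{j+1}=\zeta_j+\Delta_j(\zeta_j)$. For small $\eta$ and $J$ divisible by $l$,
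\begin{equation}\label{ideal}
\E_0|\zeta_J|^p\le Ke^{-pR/l}|\zeta_0|^p .
\end{equation}
This is clear in case (D). In case (N), uniformly for $|\zeta_0|=1$, the increment $\zeta_l-\zeta_0$ has mean zero, fourth moment $O(\eta^2)$, and covariance $\eta\sum_{j<l}\sum_i\sigma_i(w_j(\zeta_0))\sigma_i(w_j(\zeta_0))^T+o(\eta)$. Taylor's formula gives $\E_0H(\zeta_l)\le(1-\eta)H(\zeta_0)$. Homogeneity and iteration yield \eqref{ideal}.

\emph{Step 2: the pulse.} Concatenate reset $0$, drive $0$, reset $1$, \dots, drive $J-1$, reset $J$. Reset $j$ is a reset of $S$ with accuracy $\eps_1$ and target
\[
F_j(y)=Nv_j(\Gamma(y))\quad(j<J),\qquad F_J(y)=F_S(y'').
\]
These targets are $KN^2$-Lipschitz, hence admissible. Drive $j$ has length $h$ and uses $u=\varphi(t)Nu_j(\Gamma(y))$. The function $\varphi$ is continuous, takes values in $[0,1]$, vanishes at both ends, and equals $1$ outside a set of measure $h^2$.

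Consider an $\eps_1^c$-trajectory, where $c$ is the constant of $S$. Let $x_*=z_*+y_*$ be its initial state and $x_j=z_j+y_j$ its state after reset $j$. Put
\begin{gather*}
\zeta_0=\Gamma(y_*),\qquad e_j=y_j-\big(y_*''+F_E(y_*'')+\zeta_j\big),\qquad\|e\|^2=|e'|^2+L^2|e''|^2,\\
q_j^2=L^2|x_*|^2+|\zeta_j|^2+M^2\|e_j\|^2,\qquad r_j=q_j+|z_j-F_j(y_j)| .
\end{gather*}
Then $|y_j|\le2q_j$, $|\Gamma(y_j)-\zeta_j|\le2\|e_j\|$, $|\Gamma(y_j)|\le3q_j$ and $|x_j|\le KNr_j$.

\emph{Step 3: one drive and one reset.} Condition on the past at the start of drive $j$. Its gain is at most $KN^2$ and $h\le N^{-11}$. The standard moment estimate therefore gives, during the drive,
\[
\E\sup_t|x(t)-x_j|^2\le KN^4h|x_j|^2\le KN^{-5}r_j^2 .
\]
Hence the mean square of $(z(t),u(t))-Nw_j(\Gamma(y_j))$, averaged over the drive, is at most $Kr_j^2$. The same bound holds for $y(t)$ and for the perturbations $\alpha_i(t)$. By \eqref{Y} with these perturbations added, the value of $y$ at the end of the drive is
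\[
\tilde y=y_j+\Delta_j(\Gamma(y_j))+\omega,\qquad|\E\omega|\le K\eta r_j/N,\quad\E|\omega|^2\le K\eta r_j^2/N .
\]
In case (N), $\omega$ includes the drift $Nh\,b(w_j(\Gamma(y_j)))$, which is at most $K\eta r_j/N$.

Define $\tilde q$ like $q_{j+1}$, with $\tilde y$ in place of $y_{j+1}$. The corresponding error is $e_j+\Delta_j(\Gamma(y_j))-\Delta_j(\zeta_j)+\omega$. Expanding the squares and using \eqref{Del},
\[
\E\tilde q^2\le q_j^2+K\eta\big(1+ML/N+M^2L^2/N\big)r_j^2\le(1+K\eta)r_j^2 .
\]
By Jensen's inequality, $\E\tilde q^p\le(1+K\eta)r_j^p$.

The next reset gives $x_{j+1}=\tilde y+F_{j+1}(\tilde y)+\omega_1$ with $\E|\omega_1|^p\le K\eps_1Nr_j^p$. Both $q_{j+1}-\tilde q$ and $|z_{j+1}-F_{j+1}(y_{j+1})|$ are at most $KN^2|\omega_1|$. Since $\eps_1N^3=\eta$,
\begin{equation}\label{step}
\E|z_{j+1}-F_{j+1}(y_{j+1})|^p\le K\eta r_j^p,\qquad\E r_{j+1}^p\le(1+K\eta)r_j^p .
\end{equation}
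Reset $0$ similarly gives $\E_0r_0^p\le KL|x_*|^p$. Thus
\begin{equation}\label{rj}
\E_0r_j^p\le KLe^{KR}|x_*|^p,\qquad j\le J.
\end{equation}

\emph{Step 4: choice of parameters.} The final error is
\[
x_J-y_*''-F(y_*'')=\big(z_J-F_J(y_J)\big)+\big(F_S(y_J'')-F_S(y_*'')\big)+e_J+\zeta_J .
\]
Each of the two middle terms is at most $r_J/M$ in norm. By \eqref{ideal}, \eqref{step} and \eqref{rj}, the $p$th moment of the error is at most
\[
KL\big(M^{-p}e^{KR}+e^{-pR/l}\big)|x_*|^p .
\]
Choose large constants $c_1,c_2,c_3$, in this order. Put $M=\eps^{-c_2}$ and $N=\eps^{-c_3}$, and let $J$ be the least multiple of $l$ with $R\ge c_1\log(1/\eps)$. Then \eqref{R1} holds for $S\oplus E$. The total length is at most $K(R+1)/N\le\eps$. The gain, $J$ and $\eps_1^{-c}$ are bounded by a fixed power of $1/\eps$.

For \eqref{R2}, note that each reset multiplies the $p$th moment, including the supremum over that reset, by at most $\eps_1^{-c}$. For a drive the factor is $K$. A trajectory started at any time reaches the beginning of a reset, or the end of the pulse, within two pieces. From there \eqref{rj} applies, with the ideal recursion restarted. Summing over at most $2J+1$ pieces and using $|x_j|\le KNr_j$ gives a fixed power of $1/\eps$.
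\end{proof}

\begin{lemma}\label{L3}
Under the chain condition there is $c\ge1$ such that, for each $\eps\in(0,\frac12]$, there is a pulse $k^\eps$ of length $\eps$ and gain $\eps^{-c}$ whose $\eps^c$-trajectories satisfy
\[
\E_0|x(\eps)|^p\le\eps|x(0)|^p,\qquad\E_s\sup_{[s,\eps]}|x|^p\le\eps^{-c}|x(s)|^p .
\]
\end{lemma}

\begin{proof}
The subspace $\{0\}$ is resettable with $\tau=0$. By Lemma \ref{L2}, so is $\R^n$. Take a reset of accuracy $\eps/K$ and prolong it by $u=0$, which costs a bounded factor.
\end{proof}

The tolerance to perturbations now yields Lyapunov functions whose derivatives are polynomially bounded.

\begin{lemma}\label{L4}
Let $\Theta\ge2$ and $\lambda\ge1$. Let $k$ be a $1$-periodic feedback, homogeneous and $\Theta$-Lipschitz in $x$, whose $\Theta^{-1}$-trajectories satisfy $\E_s|x(t)|^p\le\Theta e^{-4\lambda(t-s)}|x(s)|^p$ for all $t\ge s$. Then there is a $1$-periodic $Q\in C_0^{1,2}$, homogeneous of degree $p$, such that for system \eqref{L} with $u=k$ and $x\neq0$,
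\[
|x|^p\le Q,\qquad Q+|x||Q_x|+|x|^2|Q_{xx}|\le K\Theta^7|x|^p,\qquad\LL Q\le-2\lambda Q .
\]
The constant $K$ does not depend on $k,\Theta,\lambda$.
\end{lemma}

\begin{proof}
Regard $\alpha_i/|x|$ as controls with values in the ball of radius $\Theta^{-1}$, and let
\[
\bar Q(s,x)=\sup\E\int_s^\infty e^{3\lambda(t-s)}|x(t)|^p\,dt,\qquad x(s)=x .
\]
This function is periodic and homogeneous of degree $p$. It satisfies $(K\Theta^2)^{-1}|x|^p\le\bar Q\le\Theta|x|^p$; the lower bound follows from $\LL|x|^p\ge-K\Theta^2|x|^p$.

For Lipschitz coefficients, a compact control set and a continuous cost of polynomial growth, finite-horizon value functions are continuous and satisfy Bellman's principle \cite[Section 3.1]{Kr80}. Here they converge locally uniformly to $\bar Q$. Hence $\bar Q$ is continuous, and along each controlled trajectory
\begin{equation}\label{DP}
\bar Q(s,x)\ge e^{3\lambda h}\,\E\bar Q(s+h,x(s+h)),\qquad h\geq0 .
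\end{equation}

Let $x(t)$ be unperturbed and let $Z$ be a matrix with $|Z|\le(K\Theta^2)^{-1}$. Then $(I+Z)x(t)$ is a $\Theta^{-1}$-trajectory. Let $Q^\circ(t,x)$ be the average of $\bar Q(t,(I+Z)x)$ against a standard mollifier on this ball of matrices. Then $Q^\circ$ satisfies \eqref{DP} along unperturbed trajectories.

Near a unit vector $e$, write $x=(I+(x-e)e^T)e$. The substitution $Z'=(I+Z)(I+(x-e)e^T)$ moves the dependence on $x$ to the kernel. Thus the $x$-derivatives of $Q^\circ$ of order $i\le2$ are jointly continuous for $x\ne0$ and bounded by $K\Theta^{2i+1}|x|^{p-i}$.

Apply It\^o's formula to $Q^\circ(s+h,\cdot)$ and let $h\downarrow0$ in \eqref{DP}. The upper right Dini derivative of $Q^\circ$ in time is then at most the continuous function $-(\LL-\partial_t)Q^\circ-3\lambda Q^\circ$. So the same inequality holds in distributions. By uniform continuity on the product of a period and the unit sphere, a sufficiently fine mollification in time satisfies $\LL Q\le-2\lambda Q$. Finally multiply by $K\Theta^2$.
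\end{proof}

\begin{theorem}\label{T2}
Suppose that \eqref{L} satisfies the chain condition, and let $\gamma\in(0,1)$.

(i) There are a $1$-periodic feedback $k$, locally Lipschitz in $x\ne0$ and with $|k|\le K(|x|^\gamma+|x|)$, and a function $V\in C_0^{1,2}$ such that \eqref{V} holds for some $\kappa\in(0,1)$. The closed loop is finite-time stable in probability, and $\E(\rho-t_0)\le KV(t_0,x_0)^{1-\kappa}$.

(ii) If \eqref{NL} satisfies \textbf{H}, then $k$ and $V$ can be chosen so that \eqref{V} also holds for \eqref{NL} on some punctured ball $0<|x|\le r_0$. For every $r\in(0,r_0]$ and $T>0$, the solution reaches $0$ within time $T$, without leaving $\{|x|<r\}$, with probability at least $1-K_{r,T}|x_0|^{p(1-\kappa)/2}$, uniformly in $t_0$.
\end{theorem}

\begin{proof}
We use faster feedbacks on smaller shells. A trajectory might linger where two feedbacks meet, so we make neighbouring feedbacks coincide during frequent time windows.

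\emph{Step 1: homogeneous feedbacks.} Let $\Lambda_0$ be a large integer, and put
\[
\Lambda_j=\Lambda_0^{2^j},\qquad I_j=\Lambda_j^{-1}\mathbb Z+(-1)^j[0,\Lambda_j^{-3}].
\]
The sets $I_j$ and $I_{j-1}$ have disjoint interiors, because $I_{j-1}\subset\Lambda_j^{-1}\mathbb Z-(-1)^j[0,\Lambda_j^{-3/2}]$.

Let $\hat k_j$ be the periodic repetition of $k^\eps$ with $\eps=\Lambda_j^{-8}$. Put $k_0=\hat k_0$. For $j\ge1$, put $k_j=\hat k_{j-1}$ on $I_{j-1}$ and $k_j=\hat k_j$ elsewhere. Then $k_j$ is a $1$-periodic concatenation of complete pulses of lengths $\Lambda_j^{-4}$ or $\Lambda_j^{-8}$, and
\begin{equation}\label{agree}
k_j=k_{j+1}\quad\text{on }I_j .
\end{equation}
Each complete pulse contracts the $p$th moment by $e^{-4}$ or better. So Lemma \ref{L4} applies with $\lambda=\Lambda_j^4$ and $\Theta=e^8\Lambda_j^{16c}$. We obtain functions $Q_j$ and a number $a\ge4$, independent of $j$ and $\Lambda_0$, such that
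\[
|k_j|\le\Lambda_j^a|x|,\qquad|x|^p\le Q_j,\qquad Q_j+|x||\nabla Q_j|+|x|^2|\nabla^2Q_j|\le\Lambda_j^a|x|^p ,
\]
and $\LL Q_j\le-2\Lambda_j^4Q_j$ for \eqref{L} with $u=k_j$.

\emph{Step 2: the feedback.} Fix $M\ge\max\{52a,\,4a/(1-\gamma),\,8a/\nu\}$, with $\nu=1$ in part (i). We take $\Lambda_0$ large after $M$ is fixed. Put $s_j=\Lambda_j^{-M}$ for $j\ge0$. Put $s_{-1}=\infty$ in part (i), and $s_{-1}=\Lambda_0^{-M/2}=:r_0^p$ in part (ii). Define
\[
k=\chi(|x|^p/s_j)\,k_j+\big(1-\chi(|x|^p/s_j)\big)k_{j+1}\qquad\text{for }s_j\le|x|^p\le s_{j-1}.
\]
The definitions agree on common boundaries. For $j\ge1$ we have $|x|^p\le\Lambda_j^{-M/2}$ on this shell, so $|k|\le\Lambda_j^{2a}|x|\le|x|^\gamma$. Hence $k$ extends continuously by $k(t,0)=0$ and has the stated properties.

Fix $j$, and write
\[
\Lambda=\Lambda_j,\qquad\xi=|x|^p/s_j,\qquad X=Q_j/s_j,\qquad O_j=\{\Lambda^{-6a}s_j\le|x|^p\le s_{j-1}\}.
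\]
Then $\xi\le X\le\Lambda^a\xi$. On $O_j$, by \eqref{agree}, we have $k=k_j$ whenever $\xi\ge2$ or $t\in I_j$. At such points
\begin{equation}\label{X}
\LL X\le-\Lambda^4X,\qquad\text{and the closed-loop coefficients are at most }K\Lambda^a|x| .
\end{equation}
This also holds in part (ii). Indeed, the remainder in \textbf{H} is at most $K\Lambda^{2a-\nu M/2}|x|$, so it changes $\LL X$ by at most $K\Lambda^{4a-\nu M/2}X\le KX$. From now on we use only \eqref{X}.

\emph{Step 3: a Lyapunov function on $O_j$.} Let $\phi$ be smooth, concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$, $\phi'\le1$ and $\phi=1$ on $[2,\infty)$. Let $[t_1-\Lambda^{-3},t_1]$ be a component of $I_j$. For $t\in[t_1-\Lambda^{-1},t_1]$ put
\[
\vartheta=\Lambda^4(t-t_1+\Lambda^{-3}),\qquad\omega(t)=\Lambda^{-8a}e^\vartheta\chi(\vartheta),\qquad Y=1+\Lambda(t_1-t)+\phi(\omega(t)X).
\]
On $O_j$ we have $\omega(t_1)X\ge\Lambda^{-14a}e^\Lambda>3$. So the formulas on both sides of $t_1$ reduce to $2+\Lambda(t_1-t)$. Thus $Y$ is periodic and $C^{1,2}$ on $O_j$, with $1\le Y\le3$ and $|x||\nabla Y|\le2\Lambda^a$.

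Outside $I_j$ we have $\omega=0$, so $\LL Y=-\Lambda$ for any input. On $I_j$, concavity and \eqref{X} give
\[
\LL Y\le-\Lambda+\phi'(\omega X)(\omega'-\Lambda^4\omega)X\le-\Lambda+K\Lambda^{4-8a}X .
\]
Hence $\LL Y\le-\Lambda/2\le-\Lambda Y/6$ for $\xi\le2\Lambda^{6a}$. Now set
\[
U_j=\big(1-\chi(\Lambda^{-6a}\xi)\big)Y+\Lambda^{-3a}\chi(\xi/2)X .
\]
Then $U_j\ge\max\{1,\Lambda^{-3a}\xi\}$. Terms of $\LL U_j$ with derivatives of the cut-offs occur in two places. For $2\le\xi\le4$ they are at most $K$. For $\Lambda^{6a}\le\xi\le2\Lambda^{6a}$ they are at most $K\Lambda^{3a}$. In both places they are at most $KU_j$. Therefore
\[
\LL U_j\le(-\Lambda/6+K)U_j\le-\Lambda U_j/12 .
\]
Put $V_j=\Lambda^{7a}s_jU_j$ and $\kappa=1-1/M$. Since $V_j\ge\Lambda^{-M}$, we obtain on $O_j$
\begin{equation}\label{Vj}
\LL V_j\le-\tfrac1{12}V_j^\kappa,\qquad2|x|^p\le V_j\le4\Lambda^{13a}|x|^p .
\end{equation}

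\emph{Step 4: gluing.} Only consecutive sets $O_j$ overlap, and $O_j\cap O_{j+1}=\{\Lambda^{-6a}\le\xi\le1\}$. There $U_j=Y\in[1,3]$. Also $|x|^p/s_{j+1}\ge2\Lambda_{j+1}^{6a}$ there, so $V_{j+1}=\Lambda^{8a}Q_{j+1}$ and
\[
\tilde U:=V_{j+1}/(\Lambda^{7a}s_j)\in[\Lambda^a\xi,\ \Lambda^{3a}\xi].
\]
Thus $\tilde U>4$ at $\xi=1$, and $\tilde U<1/4$ at $\xi=\Lambda^{-6a}$.

Put $V=\Lambda^{7a}s_j\min^*(U_j,\tilde U)$ on the overlap, and $V=V_j$ at points that lie in $O_j$ only. Then $V$ is $C^{1,2}$ for $x\ne0$. On the overlap it lies between $\frac12\min(V_j,V_{j+1})$ and $\min(V_j,V_{j+1})$. By concavity, $\LL V$ is at most a convex combination of $\LL V_j$ and $\LL V_{j+1}$. For $j\ge1$ we have $\Lambda^{13a}\le\Lambda^{M/4}\le|x|^{-p/2}$ on $O_j$. So \eqref{Vj} gives \eqref{V}.

The probabilistic statements follow from Lemma \ref{L1} with $\mu=-1/12$. In part (i), solutions do not explode because the coefficients have linear growth, and we let $r\to\infty$.
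\end{proof}

\begin{remark}
In contrast to \cite{ZY,WZ,Zhao}, Theorem \ref{T2} allows every coefficient to depend on every state and on the input. Its nonlinear part is local, and it requires a linearization in the sense of \textbf{H}.
\end{remark}

\begin{theorem}\label{T3}
The chain condition implies statement (d) of Theorem \ref{T1} for every $T>0$, and statement (e).
\end{theorem}

\begin{proof}
Choose $j_0\ge1$ with $2^{1-j_0}\le T/2$, and put $t_j=T-2^{1-j}$ for $j\ge j_0$. Use $u=0$ before $t_{j_0}$, and the pulse $k^\eps$ with $\eps=2^{-j}$ on $[t_j,t_{j+1}]$. The solution $\hat x$ satisfies
\[
\E_{t_{j_0}}\sup_{[t_j,t_{j+1}]}|\hat x|^p\le a_j|\hat x(t_{j_0})|^p,\qquad a_j=2^{cj}\prod_{j_0\le i<j}2^{-i}.
\]
The $a_j$ decay faster than any geometric sequence, while the gains are $2^{cj}$. So the state and the control tend to $0$ a.s.\ as $t\uparrow T$, and (d) follows.

For (e), multiply the $j$th pulse by $1-\chi(4^{cj}|x|)$. It is then bounded by $2^{1-cj}$. Insert one uncut pulse $k^\eps$ on $[0,\eps]$, with $\eps\le T/2$, and extend periodically. This feedback is continuous and has linear growth. It is Lipschitz in $x$ uniformly on compact subsets of $[0,T)$. Hence strong solutions exist and are unique on $[0,T)$, extend continuously to $T$, and continue uniquely through later periods.

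Let $\theta$ be the first time at which $|x|\ge4^{-cj}$ within some $[t_j,t_{j+1}]$. Until $\theta$ the cut-offs are inactive. Conditionally on $\mathcal F_{t_{j_0}}$,
\[
P\{\theta<T\}\le\sum_j4^{cjp}a_j\,|x(t_{j_0})|^p\le K|x(t_{j_0})|^p .
\]
If there is no such time, then $x(T)=0$. After $\theta$ the control is bounded, so $\E_\theta\sup_{[\theta,T]}|x|^p\le K(1+|x(\theta)|^p)$. Consequently
\[
P\{x(T)\ne0\}+\E\sup_{[\eps,T]}|x|^p\le K\E|x(\eps)|^p\le K\eps|x_0|^p ,
\]
with $K$ independent of $\eps$. Choose $K\eps\le1/2$ and iterate over periods. This gives both estimates in (e).

For $t_0\in(0,T)$, the same argument started at the next $t_j$ gives $\E\sup_{[t_0,T]}|x|^p\le K(t_0)|x_0|^p$. Finite-time stability for every initial time follows.
\end{proof}

\section{Finite-time instability theorem}

Call $S$ \emph{terminal} if $S\ne\R^n$ and no subspace is removable over $S$. If the chain condition fails, adjoining removable subspaces for as long as possible leads to a terminal subspace. We fix one throughout this section.

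We need the following result. It is \cite[Theorem 3]{ASS}, with $C^2$ regularity supplied by the Evans--Krylov theorem \cite[Chapter 6]{CC}.

\begin{lemma}\label{L5}
Let $\mathcal A$ be a nonempty compact set of positive definite matrices on a Euclidean space $E$ with $\dim E\ge2$. The equation $\min_{a\in\mathcal A}\Tr(a\nabla^2\Psi)=0$ has a solution $\Psi\in C^2(E\setminus\{0\})$ of one of two types. Either $\Psi(sx)=\Psi(x)+\log s$ for all $s>0$, or $\Psi$ is homogeneous of some degree $\gamma\ne0$ and $\gamma\Psi>0$.
\end{lemma}

Write $|\sigma(w)|^2=\sum_i|\sigma_i(w)|^2$. For a subspace $E\subset S^\perp$, let
\[
\mathcal A_E=\Big\{\sum_i\sigma_i(w)\sigma_i(w)^T:\ |\sigma(w)|=1,\ \sigma_1(w),\dots,\sigma_d(w)\in E\Big\}.
\]
This set is compact and may be empty. A continuous function $v$ on an open subset of $E$ is a \emph{subsolution} if $\Tr(a\nabla^2v)\ge0$ in distributions for all $a\in\mathcal A_E$. It is \emph{strict} if it is smooth and these inequalities are strict everywhere.

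Being a subsolution is a local property. It is preserved by translations, dilations, $x\mapsto-x$, mollification and locally uniform limits. By mollification, it is also preserved by maxima and by convex nondecreasing functions. A positive subsolution $v$ on $E\setminus\{0\}$ that is homogeneous of positive degree extends to a subsolution on $E$, since it is the limit of $\max(v,\delta)$ as $\delta\downarrow0$.

\begin{lemma}\label{L6}
For every nonzero subspace $E\subset S^\perp$ and every $\beta\in(0,1)$, there is a positive strict subsolution on $E\setminus\{0\}$ that is homogeneous of degree $\beta$.
\end{lemma}

\begin{proof}
We use induction on $\dim E$, for all $\beta$ at once. Call a subsolution on $E$ a competitor if it is at most $|x|^\beta$, and let $v$ be the supremum of all competitors. Then $v$ is nonnegative, even and homogeneous of degree $\beta$.

If $\phi$ is a competitor, so is $\phi(\cdot+y)-|y|^\beta$. Hence
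\begin{equation}\label{Hol}
|v(x+y)-v(x)|\le|y|^\beta .
\end{equation}
Competitors are closed under maxima, so by Dini's theorem $v$ is a competitor. By \eqref{Hol}, so is $v(\cdot+y)-v(y)$. Thus $v(x+y)\le v(x)+v(y)$, and $Z=\{v=0\}$ is a \emph{subspace}.

\emph{Step 1: $Z\ne E$.} Suppose that $v\equiv0$. If a unit vector $e\in E$ were annihilated by all $a\in\mathcal A_E$, then $|\langle e,x\rangle|^\beta$ would be a nonzero competitor. So some finite sum $a_0$ of elements of $\mathcal A_E$ is positive definite on $E$. If $\dim E=1$, this makes $E$ removable, a contradiction.

Let $\dim E\ge2$. Define $v_\delta$ like $v$, using the matrices $\mathcal A_E+\delta a_0$. These functions satisfy \eqref{Hol}, and each of their locally uniform limits as $\delta\downarrow0$ is a competitor for $v$. Hence we can fix $\delta>0$ with $v_\delta<1$ on the unit sphere.

Take $\Psi$ from Lemma \ref{L5} for $\mathcal A_E+\delta a_0$. According to its type, put $H=e^{\beta\Psi}$ or $H=|\Psi|^{\beta/\gamma}$. Then $H$ is positive, homogeneous of degree $\beta$, and an increasing function of $\Psi$.

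Unless $\Psi$ is of the second type with $\gamma>\beta$, this function of $\Psi$ is convex. In that event $H/\max_{|x|=1}H$ is a competitor for $v_\delta$, which is impossible. So $\gamma>\beta$, and $H$ is a strictly concave power of $\Psi$. Euler's identity gives $\nabla\Psi\ne0$. At each point, the matrix attaining the minimum in Lemma \ref{L5} therefore satisfies $\Tr((a+\delta a_0)\nabla^2H)<0$. This matrix is a positive combination of elements of $\mathcal A_E$, so one of them satisfies the same inequality. Thus $E$ is removable, again a contradiction.

\emph{Step 2: $Z=\{0\}$.} Otherwise the induction hypothesis gives a positive strict subsolution $G_Z$ of degree $\beta$ on $Z\setminus\{0\}$. Write $x=z+y$ with $z\in Z$ and $y=\Pi x\perp Z$. Put
\[
G_1=G_Z(z)+N|z|^{\beta-2}|y|^2 .
\]
At points with $y=0$ and $|z|=1$,
\[
\Tr(a\nabla^2G_1)=\Tr(a\nabla^2G_Z)+2N\Tr(\Pi a).
\]
If $a\in\mathcal A_E$ and $\Tr(\Pi a)=0$, then $a\in\mathcal A_Z$ and the first term is positive. By compactness, for large $N$ the sum is positive for all such $z$ and all $a\in\mathcal A_E$. Hence $G_1$ is a subsolution in some cone $|y|<2\theta|z|$.

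Since $v>0$ off $Z$, there is $N'$ with $N'v>G_1$ on $\theta|z|\le|y|\le2\theta|z|$, $x\neq0$. The function equal to $\max(G_1,N'v)$ in the cone and to $N'v$ outside it is a positive subsolution of degree $\beta$ on $E\setminus\{0\}$. A small multiple of it is a competitor. This contradicts $v=0$ on $Z$.

\emph{Step 3: smoothing.} Apply Steps 1 and 2 with $\beta/2$ in place of $\beta$. We get a subsolution $v$ of degree $\beta/2$ that is positive off the origin. Mollify it and add a small multiple of $|x|^2$. This gives a strict subsolution $g$ with $|g-v|\le1/100$ on $\{v\le3\}$.

Put $h=2g-1$ and $\lambda=4^{1/\beta}$, so that $v(\lambda x)=2v(x)$. On $\{1\le v\le2\}$ define
\[
G^\circ(x)={\max}^*\big(h(x),\,4h(x/\lambda)\big).
\]
The two arguments are within $1/10$ of $2v-1$ and $4v-4$. So $G^\circ=h$ near $\{v=1\}$, and $G^\circ=4h(\cdot/\lambda)$ near $\{v=2\}$. The rule $G^\circ(\lambda x)=4G^\circ(x)$ therefore extends $G^\circ$ to a positive strict subsolution on $E\setminus\{0\}$. The function $G(x)=\int_1^\lambda G^\circ(sx)s^{-\beta-1}ds$ is in addition homogeneous of degree $\beta$.
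\end{proof}

For $|x_0|<1$, let $\mathrm{Fail}_T$ be the event that the solution does not reach $0$ within time $T$ and before reaching the unit sphere.

\begin{theorem}\label{T4}
Let $S$ be terminal for \eqref{L}, and let $\beta\in(0,1)$. There is a smooth positive function $G$ on $S^\perp\setminus\{0\}$, homogeneous of degree $\beta$, such that
\begin{equation}\label{G}
\LL\big(G(\pi x)\big)\ge-K_\beta\,G(\pi x)\qquad\text{for all }x\notin S\text{ and all }u\in\R^m .
\end{equation}
Consequently, for each $T>0$ there is $c_{\beta,T}>0$ such that every control satisfies
\begin{equation}\label{fail}
P(\mathrm{Fail}_T)\ge c_{\beta,T}\,|\pi x_0|^\beta .
\end{equation}
\end{theorem}

\begin{proof}
Take $G$ from Lemma \ref{L6} with $E=S^\perp$. By compactness and homogeneity, for some $c>0$,
\[
\tfrac12\sum_i\sigma_i(w)^T\nabla^2G(y)\sigma_i(w)\ge c|y|^{\beta-2}|\sigma(w)|^2 .
\]
Since case (D) never occurs, $\sigma(w)=0$ implies $b(w)=0$. By linearity, $|b(w)|\le K|\sigma(w)|$. Now \eqref{Y} gives
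\[
\LL G\ge|y|^{\beta-2}\big(c|\sigma(w)|^2-K|y||\sigma(w)|-K|y|^2\big)\ge-K_\beta G .
\]
Take $t_0=0$. Let $\theta$ be the minimum of $T$, the first zero of $y$, and the first time at which $|x|=1$. By localization and bounded convergence,
\[
G(\pi x_0)\le e^{K_\beta T}\,\E G(y(\theta))\le Ke^{K_\beta T}P\{y(\theta)\ne0\}.
\]
Since $\{y(\theta)\ne0\}\subset\mathrm{Fail}_T$, this proves \eqref{fail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Theorems \ref{T2} and \ref{T3}, (a) implies (b), (d) and (e). Clearly (b) implies (c).

Suppose that (a) fails. Take a terminal $S$ and a unit vector $e\in S^\perp$. Each of (c), (d), (e) gives $T,q'>0$ and controls from $x_0=se$, $0<s<1$, with
\[
P(\mathrm{Fail}_T)\le Ks^{q'} .
\]
For (c), apply Lemma \ref{L1} to a weak solution started at the time $t_0$ given there; then $q'=q(1-\kappa)$. For (d), multiply the control for $e$ by $s$ and use Markov's inequality. For (e), use its two estimates. Letting $s\downarrow0$ contradicts \eqref{fail} with $\beta<q'$.
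\end{proof}

\begin{remark}
The proof shows that one terminal subspace excludes (d), and hence every chain. Removable subspaces may therefore be adjoined in any order. The instability tests of \cite{Yin,ZY} assume that a suitable function is given. Theorem \ref{T4} constructs one for all controls at once, although its conclusion \eqref{fail} is weaker than unattainability of the origin.
\end{remark}

\begin{corollary}\label{C1}
Let $d=1$, and let $\mathcal R$ be the smallest subspace that contains the ranges of $B$ and $D_1$ and is invariant under $A$ and $C_1$. If $\mathcal R=\R^n$, then (a)--(e) hold. Otherwise no control steers any $x_0\notin\mathcal R$ to the origin with positive probability.
\end{corollary}

\begin{proof}
For $d=1$, a nonzero $\sigma_1(w)$ spans a removable line. So a terminal $S$ has $\sigma_1\equiv0$ and $b\equiv0$, and therefore contains $\mathcal R$. This proves the first claim. For $S=\mathcal R$, equation \eqref{Y} is linear and has no input, so its nonzero solutions never vanish.
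\end{proof}

\section{Examples}

\textbf{Example 1.} For real parameters $a,s$, consider
\[
\begin{cases}
dx_1=(a\sin x_1+x_2)\,dt+x_2\,dW_1+x_1\cos x_2\,dW_2,\\
dx_2=(u+x_1x_2)\,dt+\sin x_1\,dW_1+su\,dW_2 .
\end{cases}
\]
The noise in the first equation depends on $x_2$, so the system is not in strict-feedback form. For its linearization, the $x_2$-axis is removable over $\{0\}$, by (N) if $s\ne0$ and by (D) if $s=0$. Over this axis, $w=(e_2,0)$ gives $\sigma_1=e_1$ and $\sigma_2=0$. So the chain condition holds, and Theorem \ref{T2} applies for all $a,s$.

On the other hand, the linearization satisfies $\LL x_1^2=2ax_1^2+(x_1+x_2)^2$. For $a\ge0$, no square-integrable control stabilizes it in mean square.

\medskip\noindent\textbf{Example 2.} The system $dx_1=u\,dt$, $dx_2=u\,dW$ satisfies (a)--(e) by Corollary \ref{C1}. No time-invariant feedback $k(x)$ stabilizes it in finite time. Indeed, a zero of $k$ other than the origin gives a constant solution. Otherwise $k$ has one sign on the punctured plane, so $x_1$ is monotone and some initial states never reach $0$.

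The singularity of $V$ at the origin is also unavoidable here. Suppose that $V\ge\underline\gamma(|x|)$, $V(t,0)=0$ and $\LL V\le-cV^\kappa$. Let $\theta$ be as in Lemma \ref{L1} with $r=1$. Since $x_2$ is a local martingale,
\[
|x_2(t_0)|\le P\{|x(\theta)|=1\}\le V(t_0,x_0)/\underline\gamma(1).
\]
So $V$ is not differentiable at $x=0$.

\medskip\noindent\textbf{Example 3.} Let $n=m=3$ and $d=4$. Take $D_iu=u\times e_i$ for $i\le3$ and $D_4u=su$, with $A,B,C_i$ arbitrary. The covariance generated by $u$ is $a=|u|^2I+(s^2-1)uu^T$. For $|x|=1$,
\[
\Tr(a\nabla^2|x|^\beta)=\beta\big((s^2+2)|u|^2-(2-\beta)x^Tax\big).
\]
If $s^2>2$, this is negative for $u=x$ and small $\beta$, so $\R^3$ is removable over $\{0\}$.

If $s^2\le2$, then $2x^Tax\le(s^2+2)|u|^2$, so the expression is positive for every $\beta\in(0,1)$ and $u\ne0$. The proof of Theorem \ref{T4} then applies with $S=\{0\}$ and $G=|x|^\beta$, and (d) fails.

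Thus (a)--(e) hold exactly when $s^2>2$. This set of parameters is neither finite nor cofinite. Hence no finite combination of rank conditions on matrices that are polynomial in the data can replace the chain condition for general $d$.

\section{Conclusions}

For linear It\^o systems with constant coefficients, the chain condition decides whether a feedback can achieve $\LL V\le\mu(t)V^\kappa$ with a Lyapunov function that is H\"older at the origin. It also characterizes almost sure null controllability with a finite moment of some positive order. Applied to the linearization, it gives local finite-time stabilization of nonlinear systems. We have not determined whether, for $d\ge2$, a system that violates the condition can still be finite-time stabilized. By Theorem \ref{T4}, the failure probability of such a design could not be bounded by any positive power of $|x_0|$.

\end{document}
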